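# Recursive Feasibility in Distributed Model Predictive Control Needs Nearly Linearly Many Price Queries, Even for a Fixed Known Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of iterations that dual decomposition needs in distributed model predictive control (DMPC) with local and global constraints. We consider every algorithm, deterministic or randomized, in which the subsystems learn about each other's states only through values and gradients of the local dual functions. We construct one stable time-invariant plant, with two subsystems, one global constraint and a perfectly conditioned cost, for which recursive feasibility at horizon $N$ requires $\Omega(N/\log N)$ such queries at the worst feasible state. The algorithm may know the entire model, and only 22 state coordinates are hidden. Hence, on this plant, an error bound $C_N\delta_N^k$ that holds on the whole feasible region with $C_N$ polynomial in $N$ must have $1-\delta_N=O(\log^2N/N)$. Conversely, for every known plant with algebraic data and fixed terminal facet normals, $O(N+\log(1/\zeta))$ queries give accuracy $\zeta$ if computation is unlimited. At a fixed distance from the boundary of the feasible region, $O(\log(N/\zeta))$ queries bring the constraint violation and the excess cost below $\zeta$.

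**Index Terms.** Distributed model predictive control, dual decomposition, oracle complexity, recursive feasibility, $R$-linear convergence rate.

## I. Introduction

Distributed model predictive control lets several subsystems share a limited resource while each plans its own inputs. A common way to coordinate them is through prices. Each subsystem receives a price for every stage of the horizon, solves its local problem and reports its demand. Every report costs a quadratic program and a transmission, so the number of reports largely decides whether the controller can run in real time.

Much work has gone into reducing this number. Accelerated dual methods converge at the rate $O(1/k^2)$ [2], [3], and error bounds give linear rates with problem-dependent constants [4]. Wang, Ren and Zheng [1] proposed the asynchronous push-sum dual gradient (APDG) algorithm, and stated for it an $R$-linear rate $O(\delta^k)$ and recursive feasibility under early termination. For a fixed network and fixed conditioning, their formula gives at best $\delta=1-\Theta(1/N)$, where $N$ is the horizon. They compare it with Nesterov's factor, which has no explicit dependence on $N$. Since the plant does not change with the horizon, one may ask whether a better algorithm could remove this dependence.

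The known lower bounds do not settle the question. Those for convex minimization [5], [6], affinely constrained problems [7] and decentralized problems with coupled constraints [8] either confine the iterates to a span of earlier replies or hide a function whose description grows with the number of iterations. The bounds for demand queries in auctions [9] likewise hide large valuations. In DMPC, the model can be shared offline, and only a state of fixed dimension changes from sample to sample. Each reply contains $N$ or more real numbers, so a few replies might be expected to reveal all that matters about this state. Linear MPC can simulate computation in closed loop [10], but that result does not concern queries. We know of no earlier lower bound that grows with the horizon for a fixed known plant and unrestricted price updates.

This paper makes two contributions.

(1) We construct a fixed plant on which every price-based algorithm needs $\Omega(N/\log N)$ queries, at the worst feasible state, to find a first input that keeps the DMPC problem feasible. With $o(N/\log N)$ queries it does barely better than a coin toss. The bound covers every tightening allowed in [1] and asks nothing about optimality. Thus, for guarantees on the whole feasible region with polynomial prefactors, the order $1/N$ of $1-\delta$ can be improved by at most a factor $O(\log^2N)$.

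(2) We show that the lower bound is tight up to one factor $\log N$ for known plants with algebraic data, fixed terminal facet normals and tightening at least $e^{-N}$. We also show that logarithmically many queries suffice away from the boundary of the feasible region. These upper bounds count queries only.

Section II defines the problem and the class of algorithms. Section III builds the plant. Sections IV and V state the lower and upper bounds, and Section VI concludes. The longer proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\preceq$ is the entrywise order, $[\cdot]_+$ is the entrywise positive part, and $\circ$ is the entrywise product. The vector of ones is $\mathbf 1$. Polytopes are bounded.

## II. Problem Formulation

### A. System and Constraints

We use the setting of [1]. There are $M$ subsystems
$$x^i(t+1)=A^ix^i(t)+B^iu^i(t),\qquad x^i(t)\in\mathcal X^i,\quad u^i(t)\in\mathcal U^i,$$
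where $(A^i,B^i)$ is stabilizable and $\mathcal X^i,\mathcal U^i$ are polytopes with the origin in their interiors. They share the constraint
$$\sum_{i=1}^M\big(\mathcal C^ix^i(t)+\mathcal D^iu^i(t)\big)\preceq\mathbf 1_\rho.\tag{1}$$
These data and the weights $Q^i,R^i>0$ form the *plant*. The plant does not depend on $N$.

### B. Optimization Problem

A plan $\boldsymbol u^i=(u^i_0,\dots,u^i_{N-1})$ from $x^i_0=x^i$ has cost
$$J^i=\sum_{\ell=0}^{N-1}\big(\|x^i_\ell\|^2_{Q^i}+\|u^i_\ell\|^2_{R^i}\big)+\|x^i_N\|^2_{P^i},$$
where $P^i$ solves the algebraic Riccati equation. Let $K^i$ be the associated gain, and fix $\gamma>0$ and $\epsilon$ with
$$0\le\epsilon\le\gamma<\frac1{M(N+1)}.\tag{2}$$
This is the range in [1], with $\epsilon=0$ added. The terminal set $\mathcal X^i_f\subseteq\mathcal X^i$ is a nonempty polytope, invariant under $A^i+B^iK^i$, on which $K^ix\in\mathcal U^i$ and $(\mathcal C^i+\mathcal D^iK^i)x\preceq(1/M-(N+1)\gamma)\mathbf 1$.

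A plan is *locally feasible* if $x^i_\ell\in\mathcal X^i$ and $u^i_\ell\in\mathcal U^i$ for $\ell<N$, and $x^i_N\in\mathcal X^i_f$. Its *demand* is $\mathfrak g^i=(\mathcal C^ix^i_\ell+\mathcal D^iu^i_\ell)_{\ell=0}^{N-1}$. Let $b$ have the blocks $b_\ell=(1-M(\ell+1)\epsilon)\mathbf 1_\rho$. The DMPC problem is
$$\mathcal P(x):\qquad\min\sum_iJ^i\quad\text{over locally feasible plans with}\quad\sum_i\mathfrak g^i\preceq b.$$

A joint state $x$ is *feasible* if $\mathcal P(x)$ is. A joint first input is *safe* if it satisfies the input constraints and (1), and leads to a feasible state. Recursive feasibility means that the controller always chooses a safe input. By the usual shift argument [1, Appendix V], locally feasible plans have a safe first input whenever
$$\sum_i\mathfrak g^i\preceq b+M\epsilon\mathbf 1.\tag{3}$$
This includes the optimal plans, and it is the feasibility requirement for termination in [1].

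### C. Dual Problem and Price Algorithms

The dual problem is to minimize $\sum_if^i(\lambda)$ over $\lambda\succeq0$, where
$$f^i(\lambda)=\max\big\{-J^i-\lambda^\top(\mathfrak g^i-b/M):\ \boldsymbol u^i\text{ locally feasible}\big\}.$$
We call the unique maximizer the *response* to $\lambda$. At the response, $\nabla f^i(\lambda)=b/M-\mathfrak g^i$.

**Definition 1.** A *price algorithm* knows the plant, the terminal sets, $N$ and $\epsilon$, but not $x$. It chooses queries $(i,\lambda)$ with $\lambda\succeq0$, adaptively and possibly at random, and receives the exact replies $(f^i(\lambda),\nabla f^i(\lambda))$. At the end, each subsystem computes its output from its own state, the random seed and the complete record of queries and replies. Computation and memory are unlimited.

The APDG algorithm is a price algorithm on every network, for all activation times and delays that do not depend on $x$. Its messages are built from dual gradients, and its stopping test uses only demands, prices and $J^i+f^i=\lambda^\top\nabla f^i$. Accelerated, quasi-Newton, bundle and cutting-plane methods on the dual are also covered. Methods that exchange states or full plans are not covered. Neither are methods that add a quadratic penalty to the local problems, such as the alternating direction method of multipliers.

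## III. A Programmable Plant

### A. Plant Design

Take $M=2$ identical subsystems and $\rho=1$, and drop the superscripts. The input is
$$u=(p,q,y)\in\mathbb R^4\times\mathbb R\times\mathbb R^6.$$
We call $(p,q)$ the *tape* and $y=(g,v,s,m,z,e)$ the *registers*. The state stores the last two inputs, $x_\ell=(u_{\ell-2},u_{\ell-1})\in\mathbb R^{22}$. Set
$$A=\begin{bmatrix}0&I\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\I\end{bmatrix},\quad\mathcal C=0,\quad\mathcal Du=g,\quad Q=\tfrac13I,\quad R=\tfrac13I,$$
and $\mathcal U=[-50,50]^{11}$. The system is stable and controllable. The Riccati solution is $P=\operatorname{diag}(\frac13I,\frac23I)$, the gain is zero, and
$$J=\|x_0\|_P^2+\sum_{\ell=0}^{N-1}\|u_\ell\|^2.\tag{4}$$

It remains to define $\mathcal X$. Each of the following *instructions* describes a polytope of pairs $(y,y')\in[-50,50]^{12}$. Unless its row says otherwise, $g'=0$ and every other register keeps its value.

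| Instruction | Relation |
|---|---|
| WAIT | no further condition |
| SELL | $v'\ge0,\ \ g'=-v'$ |
| HALVE | $v'=v/2$ |
| ADD | $v'=v/2,\ \ s'=s+v/2$ |
| DOUBLE | $v'=0,\ \ s'=2s$ |
| PAY | $s\le4,\ \ v'=40+s$ |
| ORDER | $0\le m'\le1$ |
| BUY | $0\le v'\le s,\ \ s'=s-v',\ \ g'=z+v',\ \ z'=z-e$ |
| AGAIN | $g'=z+v,\ \ z'=z-e$ |
| CHECK | $s=m,\ \ m'=0$ |
| STOP | $y'=0$ |

Assign an instruction to each $\omega\in\{-1,1\}^4$, using all eleven, and let $\mathcal Y_\omega$ be its polytope. Let $\mathcal X_\omega$ consist of the pairs $(u,u')$ with $(y,y')\in\mathcal Y_\omega$, $p'\in[-1,1]^4$, $q'\in[-1,3]$ and
$$4p=\omega\circ(p'+3\cdot\mathbf 1),\qquad16(q+1)=(q'+1)+6\cdot\mathbf 1^\top p'+36.\tag{5}$$
With $u^\circ=(0,-1,0)$, define
$$\mathcal X=\operatorname{conv}\Big(\bigcup_\omega\mathcal X_\omega\ \cup\ \{(u^\circ,0)\}\ \cup\ [-\tfrac1{10},\tfrac1{10}]^{22}\Big).\tag{6}$$
This is a rational polytope with the origin in its interior. The box in (6) is an admissible terminal set for all $N$ and $\gamma$. Every admissible terminal set contains the origin, since $A^2=0$.

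A *program* is a sequence $\omega_0,\dots,\omega_{T-1}$ that ends with STOP, together with initial registers $y_{-1}\in[-50,50]^6$ having $g=0$. An *execution* is a sequence $y_0,\dots,y_{T-1}$ with $(y_{\ell-1},y_\ell)\in\mathcal Y_{\omega_\ell}$ for all $\ell$. Let $\omega_{-1}$ be WAIT, and define backward in time
$$\bar p_{T-1}=0,\qquad\bar p_{\ell-1}=\tfrac14\,\omega_\ell\circ(\bar p_\ell+3\cdot\mathbf 1),\qquad\bar q_\ell=\|\bar p_\ell\|^2-1.$$
The program is *encoded* by the state
$$x_0=\big((\bar p_{-2},\bar q_{-2},y_{-1}),\ (\bar p_{-1},\bar q_{-1},y_{-1})\big).$$

**Lemma 1.** Let $x_0$ encode a program of length $T\le N-2$. Then $x_0\in\mathcal X$, and the following hold.

(1) The states $x_1,\dots,x_T$ lie in $\mathcal X$ if and only if $(p_\ell,q_\ell)=(\bar p_\ell,\bar q_\ell)$ for $0\le\ell<T$ and the registers form an execution.

(2) The locally feasible plans are exactly these sequences followed by a tail $(u_T,\dots,u_{N-1})$ from a fixed set. This set contains zero and depends only on $N-T$ and the terminal set.

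*Proof:* See Appendix I.

**Remark 1.** Storing symbols in the digits of a real state is classical [11]. Describing a parabola or a disc by repeated folding is an idea from [12], [13], and (6) is a disjunctive hull in the sense of [14]. Lemma 1 combines these ideas so that a convex constraint selects exactly one instruction at each stage.

### B. The Seller and the Buyer

Subsystem 1 will sell a resource in many time slots, at hidden unit costs and within a budget. Subsystem 2 must buy equal amounts in two paired slots. Only one pair is affordable, and the buyer's first input commits it to one half of the pairs. Prices make the seller reveal its best single slots, which say little about its best pair.

For $N\ge1024$, put
$$h=\lceil\log_2N\rceil,\qquad G=2\Big\lfloor\frac N{16h}\Big\rfloor,\qquad\Lambda=2h+4,\qquad N_p=\Big\lceil\frac N4\Big\rceil.$$
There are $2G$ slots of length $\Lambda$, and slot $j$ starts at stage $\ell_j=1+(j-1)\Lambda$. Pair $\kappa\in\{1,\dots,G\}$ is $I_\kappa=\{2\kappa-1,2\kappa\}$. Both programs have length $T=2G\Lambda+h+N_p+5$. Since $10\le h\le1.1\log_2N$,
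$$T\le0.85N+h+6\le N-2,\qquad\frac N{12\log_2N}\le G\le\frac N{80}.\tag{7}$$

*The seller.* Let the costs $a_1,\dots,a_{2G}\in[1,8)$ be multiples of $2^{-h}$, each written with $h+3$ binary digits. The program is:

1. WAIT.
2. For each slot $j$: SELL, then HALVE $h$ times, then one instruction per digit of $a_j$, most significant first. A digit 1 gives ADD and a digit 0 gives HALVE.
3. DOUBLE $h+3$ times, PAY $N_p$ times, and STOP.

Let $v_j$ be the amount chosen by SELL in slot $j$. That slot adds $2^{-h-3}a_jv_j$ to $s$, and the doublings remove the factor $2^{-h-3}$. Hence the executions correspond exactly to
$$v_j\ge0\ \text{ for all }j,\qquad S:=\sum_ja_jv_j\le4.\tag{8}$$
These conditions imply all the register bounds. The demand is $-v_j$ at stage $\ell_j$ and zero at the other stages before $T$.

The seller's initial registers are zero, except for $e$, which keeps dual values from leaking the tape. In (4), the vectors $u_{-2},u_{-1},u_0,\dots,u_{T-2}$ have weights $\frac13,\frac23,1,\dots,1$, and each contains $e$. Let $\bar c\in[0,13]$ be the mean of $\|\bar p_\ell\|^2+\bar q_\ell^2$ with these weights, and set $e=\sqrt{13-\bar c}$. Then the cost $J_0$ of the plan with no sales and zero tail does not depend on $a$.

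*The buyer.* Its initial registers are $s=1$, $z=b_{\ell_1}$ and $e=2\Lambda\epsilon$, and the others are zero. Its program has:

- ORDER at stage $0$;
- BUY at $\ell_{2\kappa-1}$ and AGAIN at $\ell_{2\kappa}$, for every $\kappa$;
- CHECK at $\ell_G+1$ and at $\ell_{2G}+1$;
- STOP at $T-1$, and WAIT elsewhere.

Let $w_\kappa$ be the amount bought in pair $\kappa$, and let $m_0$ be the register $m$ of the first input. The executions correspond exactly to
$$w_\kappa\ge0,\qquad\sum_\kappa w_\kappa=1,\qquad m_0=\sum_{\kappa>G/2}w_\kappa.\tag{9}$$
The demand is $b_{\ell_j}+w_\kappa$ at stage $\ell_j$ for $j\in I_\kappa$, and zero at the other stages before $T$. The buyer's state does not depend on $a$.

**Lemma 2.** Suppose that pair $\kappa$ has costs $(2,2)$ and that the costs of every other pair sum to at least $8$. Then the joint state is feasible. Moreover, consider inputs that keep the states of both subsystems in $\mathcal X$ through stage $T$, with total demand at most $b_\ell+2\epsilon$ for $1\le\ell<T$. They satisfy
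$$m_0\le\tfrac1{40}\ \text{ if }\kappa\le G/2,\qquad m_0\ge\tfrac{39}{40}\ \text{ if }\kappa>G/2.\tag{10}$$
In particular, every safe input satisfies (10).

*Proof:* See Appendix II.

Write $\pi_j$ for the entry of $\lambda$ at stage $\ell_j$, and let $\mu_\kappa=\max_{j\notin I_\kappa}\pi_j/a_j$. We say that $\lambda$ *exposes* pair $\kappa$ if
$$\pi_j>0\quad\text{and}\quad\Big(1+\frac1N\Big)\frac{\pi_j}{a_j}\ge\mu_\kappa\qquad\text{for some }j\in I_\kappa.\tag{11}$$
The *$\kappa$-deleted seller* is the seller with the added constraints $v_j=0$ for $j\in I_\kappa$.

**Lemma 3.** The replies of the $\kappa$-deleted seller do not depend on the costs of pair $\kappa$. If $\lambda$ does not expose pair $\kappa$, the seller and the $\kappa$-deleted seller give the same reply to $\lambda$.

*Proof:* See Appendix II.

## IV. Lower Bound and Its Consequences

**Theorem 1.** Consider the plant of Section III-A with $N\ge1024$, any $\epsilon,\gamma$ satisfying (2), and any admissible terminal sets. Let a price algorithm make at most $k$ queries to subsystem 1 and any number to subsystem 2. Then there is a feasible state at which, with probability at least
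$$\frac12-\frac{48\,k\log_2N}{N},$$
the first input chosen by subsystem 2 is at distance more than $0.4$ from the subsystem-2 part of every safe input.

*Proof:* See Appendix III.

Thus at least $N/(288\log_2N)$ queries are needed to do any one of the following with probability $2/3$ at every feasible state:

- preserve feasibility;
- return locally feasible plans that satisfy (3);
- approximate the optimal first input within $0.4$.

**Corollary 1.** In the setting of Theorem 1, let $0<\delta_N<1$. Suppose that, for every $k$, some deterministic price algorithm with at most $k$ queries to subsystem 1 finds the optimal first input within $C_N\delta_N^k$ at every feasible state. Then
$$1-\delta_N\le\ln\frac1{\delta_N}\le\frac{200\,\log_2N\,\ln(2.5\,C_N)}{N}.$$
A polynomial $C_N$ therefore forces $1-\delta_N=O(\log^2N/N)$. A factor $\delta_N$ bounded away from $1$ forces $C_N\ge\exp(\Omega(N/\log N))$.

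*Proof:* Take $k=\lfloor N/(100\log_2N)\rfloor\ge N/(200\log_2N)$. The probability in Theorem 1 is positive and the optimal input is safe, so $C_N\delta_N^k>0.4$. Taking logarithms gives the claim. ∎

**Remark 2.** The rate in [1] is expressed through constants $\vartheta$ and $L$, computed from the Hessian of $J^i$ and the matrix $H^i$ that maps plans to demands. Here the Hessian is $2I$ and $H^i(H^i)^\top=I$, so $\vartheta=L=1/2$ for every $N$. If $f^i$ were $\vartheta$-strongly convex, as asserted in [1, Section II-D], one projected gradient step would solve the dual. That assertion fails under local constraints, because $\nabla f^i$ is then bounded. Our results neither use nor confirm the convergence theorem of [1].

**Remark 3.** Asynchrony cannot avoid the bound, since queries to subsystem 2 and all communication are free in Theorem 1. For $\epsilon=0$, the consequence does not even depend on later use of MPC. By Lemma 2, after a wrong first input, a state constraint or (1) is violated within $N$ steps, whatever the controller does afterward.

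## V. A Nearly Matching Upper Bound

We return to a general plant. Let $E_x(\lambda)=-\sum_i\nabla f^i(\lambda)$ be the excess demand at state $x$. For $\nu>0$, define
$$\Delta_x(\lambda)=[E_x(\lambda)]_+-\nu\lambda.$$
An algorithm that knows the plant can compute $\Delta_{\hat x}$ for any candidate state $\hat x$ without a query.

**Algorithm 1** (inputs: a finite set $\mathcal S$ of candidate states, and $\nu,\eta>0$).

1. Choose $\lambda\succeq0$ such that
$$\sum_{\hat x\in\mathcal S}\frac{\Delta_{\hat x}(\lambda)}{\max\{\eta/2,\ \|\Delta_{\hat x}(\lambda)\|\}}=0.\tag{12}$$
2. Query every subsystem at $\lambda$ and form $\Delta_x(\lambda)$.
3. If $\|\Delta_x(\lambda)\|\le\eta$, each subsystem outputs its response to $\lambda$.
4. Otherwise delete every $\hat x$ with $\|\Delta_{\hat x}(\lambda)-\Delta_x(\lambda)\|>\eta/2$, and return to step 1.

This is a halving scheme in the sense of [15]. Balanced queries obtained from Brouwer's theorem were used for contraction maps in [16].

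**Theorem 2.** Fix a plant, and let $0<\zeta\le1/2$. With suitable inputs, Algorithm 1 returns locally feasible plans with
$$\Big\|\Big[\sum_i\mathfrak g^i-b\Big]_+\Big\|\le\zeta,\qquad\sum_iJ^i\le J_\star+\zeta,\tag{13}$$
where $J_\star$ is the optimal value of $\mathcal P(x)$, in each of the following cases.

(1) Suppose that the entries of $A^i,B^i,\mathcal C^i,\mathcal D^i$ and of the constraint normals of $\mathcal X^i,\mathcal U^i,\mathcal X^i_f$ are algebraic numbers that do not depend on $N$. Then $O(N+\log(1/\zeta))$ queries per subsystem suffice at every feasible state. With the same order of queries, the plans can be brought within distance $\zeta$ of the optimal ones.

(2) For arbitrary real data and a given $d\in(0,1]$, $O(\log(N/(d\zeta)))$ queries per subsystem suffice at every state whose closed $d$-ball consists of feasible states.

The implied constants depend only on the plant and, in (1), on the terminal normals.

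*Proof:* See Appendix IV.

**Remark 4.** For $\zeta=\epsilon>0$, condition (13) implies (3). Consider the plant of Section III with the box as terminal set and $\epsilon\ge e^{-N}$. The query complexity of recursive feasibility then lies between $\Omega(N/\log N)$ and $O(N)$. Part (1) also gives an error $e^{O(N)}\delta^k$ with $\delta<1$ independent of $N$, which nearly matches the last claim of Corollary 1.

**Remark 5.** The hard states in Theorem 1 lie on the boundary of the feasible region and use $\Theta(N)$ digits. Part (2) shows that some such feature is necessary. For $\epsilon\ge N^{-O(1)}$, any family of states that requires $\Omega(N/\log N)$ queries must come within $\exp(-\Omega(N/\log N))$ of the boundary. Algorithm 1 is not meant for implementation, since its candidate set can be exponentially large.

## VI. Conclusion

For one fixed, known and perfectly conditioned plant, dual decomposition needs $\Omega(N/\log N)$ queries to guarantee recursive feasibility on the whole feasible region. No choice of step-sizes, momentum or asynchronous schedule removes this cost. Under the assumptions of Theorem 2(1) and with $\epsilon\ge e^{-N}$, $O(N)$ queries suffice. The remaining factor $\log N$ is open.

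## Appendix I: Proof of Lemma 1

The vectors $\bar p_\ell$ lie in $[-1,1]^4$, so $\bar q_\ell\in[-1,3]$. Also,
$$16\|\bar p_{\ell-1}\|^2=\|\bar p_\ell\|^2+6\cdot\mathbf 1^\top\bar p_\ell+36.\tag{14}$$
Consecutive tape values therefore satisfy (5) with $\omega=\omega_\ell$. This proves $x_0\in\mathcal X$ and the "if" part of (1).

For the converse, define the affine functions
$$\Phi_\ell(u)=q+1-2\bar p_\ell^\top p+\|\bar p_\ell\|^2,\qquad\Psi_\ell(u,u')=16\,\Phi_{\ell-1}(u)-\Phi_\ell(u').$$
We evaluate $\Psi_\ell$ on the generators in (6).

- On $\mathcal X_\omega$, substituting (5) gives
$$\Psi_\ell=4\sum_{n:\ \omega_n\ne\omega_{\ell,n}}(\bar p_{\ell,n}+3)(p'_n+3).$$
This is zero if $\omega=\omega_\ell$, and at least $16$ otherwise.
- By (14), $16\|\bar p_{\ell-1}\|^2-\|\bar p_\ell\|^2\ge12$. Hence $\Psi_\ell(u^\circ,0)\ge11$.
- Likewise $\Psi_\ell(0,0)\ge27$. The absolute values of the linear coefficients of $\Psi_\ell$ sum to at most $153$, so $\Psi_\ell>0$ on the box.

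Thus $\Psi_\ell\ge0$ on $\mathcal X$, with equality exactly on $\mathcal X_{\omega_\ell}$.

Suppose that $x_{\ell+1}=(u_{\ell-1},u_\ell)\in\mathcal X$ for $0\le\ell<T$. Then $\Phi_\ell(u_\ell)\le16\,\Phi_{\ell-1}(u_{\ell-1})$. The encoding gives $\Phi_{-1}(u_{-1})=0$. At the other end, $\Phi_{T-1}(u_{T-1})=q_{T-1}+1\ge0$, because $q'\ge-1$ on $\mathcal X$. Hence every $\Phi_\ell(u_\ell)$ vanishes, and $(u_{\ell-1},u_\ell)\in\mathcal X_{\omega_\ell}$. Since (5) determines $(p',q')$ from $(p,q)$, part (1) follows.

These inputs lie in $\mathcal U$, and STOP gives $u_{T-1}=u^\circ$. As $T\le N-2$, the remaining constraints involve only $u^\circ$ and the tail. The zero tail satisfies them, because $(u^\circ,0)\in\mathcal X$ and $0\in\mathcal X_f$. This proves (2). ∎

## Appendix II: Proofs of Lemmas 2 and 3

### A. Proof of Lemma 2

Take $w_\kappa=1$ and $v_j=1$ for $j\in I_\kappa$, with all other amounts and both tails zero. Then $S=4$. The total demand is $b_\ell$ at the start of each slot and $0\le b_\ell$ elsewhere. So the state is feasible.

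Now take inputs as in the statement. By Lemma 1(1), they satisfy (8) and (9). The demand bound gives $v_j\ge\max\{w_n-2\epsilon,0\}$ for $j\in I_n$. Therefore
$$4\ge S\ge4(w_\kappa-2\epsilon)+8\sum_{n\ne\kappa}(w_n-2\epsilon)\ge8-4w_\kappa-16G\epsilon.$$
By (2) and (7), $w_\kappa\ge1-4G\epsilon\ge39/40$. Together with (9), this gives (10).

Finally, follow a safe input by feasible plans for the successor state. Stage $\ell\ge1$ of the combined sequence is stage $\ell-1$ of those plans. Its total demand is thus at most $b_{\ell-1}=b_\ell+2\epsilon$, and its states lie in $\mathcal X$. So (10) applies. ∎

### B. Proof of Lemma 3

By (4) and Lemma 1(2), the seller's problem splits into a tail problem, which does not involve $a$, and the problem
$$\min\ J_0+\varphi(S)+\psi(v)-\sum_j\pi_jv_j\qquad\text{subject to (8)}.\tag{15}$$

Here $\varphi$ collects the DOUBLE and PAY stages. Each PAY stage adds $(40+S)^2+S^2-40^2$ to the cost without sales. Hence
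$$\varphi(S)=80N_pS+c_1S^2,$$
with $c_1>0$ independent of $a$.

The function $\psi$ collects the slots:
$$\psi(v)=c_2\sum_jv_j^2+4^{-h-3}\sum_{\ell=1}^{2G\Lambda}\Big(\sum_j\alpha_{\ell j}v_j\Big)^2.$$
The first term comes from the registers $g$ and $v$, with $c_2=1+\sum_{n=0}^{2h+3}4^{-n}<7/3$. The second comes from $s$. There, $\alpha_{\ell j}\in[0,a_j]$ is the part of the binary expansion of $a_j$ that has been read by stage $\ell$. On (8) we have $v_j\le S\le4$, so
$$0\le\partial_j\psi\le\tfrac{56}3+N4^{-h}\le20.\tag{16}$$

If $v_j=0$ for $j\in I_\kappa$, neither the objective in (15), nor (8), nor the demand depends on the costs of pair $\kappa$. This proves the first claim.

At the solution of (15), let $\theta$ be $\varphi'(S)$ plus the multiplier of $S\le4$. Then $\theta\ge80N_p\ge20N$. The optimality conditions read
$$\pi_j\le\theta a_j+\partial_j\psi,\qquad\text{with equality if }v_j>0.$$
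By (16) and $a_j\ge1$, every slot has $\pi_j/a_j\le\theta+20\le(1+1/N)\theta$. Every slot with $v_j>0$ has $\pi_j/a_j\ge\theta>0$. So a sale in pair $\kappa$ implies (11).

If the pair is not exposed, the response therefore satisfies the added constraints of the deleted seller. It is then also the deleted seller's unique response, and the two replies agree. ∎

## Appendix III: Proof of Theorem 1

We average over random costs. As in the isolation lemma [17], the randomness makes near-ties unlikely.

***Part I. The instances.*** Draw the pairs independently. In each pair, a fair coin chooses a cheap slot. Its cost is uniform on the multiples of $2^{-h}$ in $[1,2)$, and the other slot's cost is uniform on those in $[7,8)$. Call the resulting vector $a$. Let $a^{(\kappa)}$ be $a$ with pair $\kappa$ replaced by $(2,2)$. Lemma 2 applies to every $a^{(\kappa)}$.

Fix the algorithm's seed. The buyer's state is the same in all instances, so queries to it can be simulated. The algorithm is then a rule that maps the seller's replies so far to the next price and, after $k$ replies, to the buyer's first input. If it stops early, we pad it with dummy queries. We extend the rule in any fixed way to all lists of replies. It can then also be run on $a$ and on the deleted sellers.

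Say that the rule guesses "$\kappa\le G/2$" if its output has $m_0\le1/2$, and "$\kappa>G/2$" otherwise. By (10), a wrong guess on $a^{(\kappa)}$ puts $m_0$ at distance at least $1/2-1/40>0.4$ from its value in every safe input.

***Part II. Coupling.*** Run the rule against the $\kappa$-deleted seller. By Lemma 3, its $k$ queries, and their values of $\mu_\kappa$, depend only on the costs outside pair $\kappa$. Let $\mathcal E_\kappa$ be the event that one of these queries exposes pair $\kappa$ under the costs $a$. Define $\mathcal E'_\kappa$ in the same way with $a^{(\kappa)}$.

By Lemma 3 and induction, the run on $a$ makes the same queries as the deleted run, up to and including the first exposing query. The same holds for $a^{(\kappa)}$. Outside $\mathcal E_\kappa\cup\mathcal E'_\kappa$, the runs on $a$ and on $a^{(\kappa)}$ thus receive the same replies and make the same guess.

Condition on the costs outside pair $\kappa$. This determines whether $\mathcal E'_\kappa$ occurs. If it does, some slot $j\in I_\kappa$ satisfies (11) with cost $2$ at some query. With conditional probability $1/2$, this slot is the cheap one in $a$. Then $a_j<2$, and (11) still holds. Hence
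$$\Pr(\mathcal E'_\kappa)\le2\Pr(\mathcal E_\kappa).\tag{17}$$

***Part III. Counting exposed pairs.*** Suppose that $\mathcal E_\kappa$ occurs. Let $r$ be the index of the first exposing query, and let $j\in I_\kappa$ satisfy (11) there.

*Case 1: $\pi_j/a_j>\mu_\kappa$.* This query is also query $r$ of the run on $a$, and all maximizers of the ratio of price to cost lie in pair $\kappa$. For each $r$, at most one pair has this property. So Case 1 occurs for at most $k$ pairs.

*Case 2: $\pi_j/a_j\le\mu_\kappa$.* Then $\mu_\kappa>0$, and
$$a_j\in[\alpha,(1+1/N)\alpha],\qquad\alpha=\pi_j/\mu_\kappa.$$
For each query of the deleted run and each $j\in I_\kappa$, this interval is determined by the costs outside pair $\kappa$. If it meets $[1,8)$, its length is at most $8/N$. It therefore contains $a_j$ with probability at most $8/N+2^{-h}\le9/N$. A union bound over $k$ queries and two slots shows that Case 2 has probability at most $18k/N$ for each pair.

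By (7),
$$\sum_\kappa\Pr(\mathcal E_\kappa)\le k+\frac{18kG}N\le\frac{4k}3.\tag{18}$$

Now draw $\kappa$ uniformly and independently of $a$. The guess made on $a$ is correct for exactly half of the values of $\kappa$. By (17), (18) and (7), the guess made on $a^{(\kappa)}$ is correct with probability at most
$$\frac12+\frac3G\sum_\kappa\Pr(\mathcal E_\kappa)\le\frac12+\frac{4k}G\le\frac12+\frac{48\,k\log_2N}N.$$
This holds for every seed, and so on average over seeds. At least one of the finitely many feasible instances $a^{(\kappa)}$ therefore has the claimed failure probability. ∎

## Appendix IV: Proof of Theorem 2

Below, $C\ge1$ denotes constants with the dependence stated in the theorem. Let $\xi$ collect the states and inputs of all subsystems along the horizon. Let $\mathcal Z(x)$ be the polytope of locally feasible $\xi$ starting at $x$.

The total cost $J(\xi)$ is a quadratic form with eigenvalues in $[1/C,C]$. The total demand is a linear map of norm at most $C$. On the product of the state and input polytopes, $\|\xi\|\le C\sqrt N$. Choose $V=CN$ to bound $J$, $\|\nabla J\|$ and the norm of the excess demand on that product. Set
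$$\nu=\frac{\zeta^2}{2V},\qquad\eta=\frac{\nu\zeta}V.$$

*Step 1: The stopping test implies (13).* Write $E=E_x(\lambda)$ and $\Delta=\Delta_x(\lambda)$, with $\|\Delta\|\le\eta$. Weak duality gives $J+\lambda^\top E\le J_\star$ at the responses. Moreover,
$$\nu\lambda^\top E=\|[E]_+\|^2-\Delta^\top E.$$
Hence
$$\nu(J-J_\star)+\|[E]_+\|^2\le\eta V=\nu\zeta.$$
This gives $J-J_\star\le\zeta$. Since $J\ge0$ and $J_\star\le V$, it also gives $\|[E]_+\|^2\le\nu(V+\zeta)\le\zeta^2$.

*Step 2: Equation (12) has a solution.* It says that $\lambda$ is a weighted mean of the vectors $[E_{\hat x}(\lambda)]_+/\nu$. These vectors and the positive weights are continuous in $\lambda$. The mean maps the compact convex set $\{\lambda\succeq0:\|\lambda\|\le V/\nu\}$ into itself, so Brouwer's theorem gives a solution. Every solution lies in this set.

*Step 3: A round that does not stop deletes at least a quarter of the candidates.* In such a round, $\|\Delta\|>\eta$. A surviving candidate satisfies $\|\Delta_{\hat x}-\Delta\|\le\eta/2<\|\Delta\|/2$. Its term in (12) is therefore a unit vector whose inner product with $\Delta/\|\Delta\|$ is at least $1/3$. Every other term has inner product at least $-1$. The terms sum to zero, so at most three quarters of the candidates survive.

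*Step 4: Choice of the candidates.* Let $\Omega$ be the set of states considered in part (1) or (2). Suppose that, for some $\Gamma\ge1$,
$$\operatorname{dist}(\xi,\mathcal Z(x'))\le\Gamma\|x-x'\|\qquad\text{for all }x,x'\in\Omega,\ \xi\in\mathcal Z(x).\tag{19}$$
Put $\chi=\Gamma\|x-x'\|$. For $\|\lambda\|\le V/\nu$, the Lagrangian is $(CV/\nu)$-Lipschitz in $\xi$. Its minima over $\mathcal Z(x)$ and $\mathcal Z(x')$ thus differ by at most $CV\chi/\nu$.

Move the minimizer for $x'$ into $\mathcal Z(x)$ by a distance at most $\chi$. The resulting point is suboptimal by at most $2CV\chi/\nu$. Strong convexity then gives
$$\|\Delta_x(\lambda)-\Delta_{x'}(\lambda)\|\le C\big(\chi+\sqrt{V\chi/\nu}\big).$$
The right side is at most $\eta/2$ whenever $\chi\le\chi_0:=(\zeta/(CN))^C$.

Take $\mathcal S$ to be a maximal $(\chi_0/\Gamma)$-separated subset of $\Omega$. As $\Omega$ is bounded and the state dimension is fixed,
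$$\log|\mathcal S|=O(\log(\Gamma N/\zeta)).$$
A candidate within $\chi_0/\Gamma$ of the true state is never deleted. By Step 3, the algorithm stops within $1+\log_{4/3}|\mathcal S|$ rounds. It remains to bound $\Gamma$.

*Step 5: Part (2).* For distinct $x,x'\in\Omega$, the state $x''=x'+d(x'-x)/\|x'-x\|$ is feasible. We have $x'=(1-\alpha)x+\alpha x''$ with $0\le\alpha\le\min\{1,\|x-x'\|/d\}$. Take the same convex combination of $\xi\in\mathcal Z(x)$ and any point of $\mathcal Z(x'')$. It lies in $\mathcal Z(x')$, which proves (19) with $\Gamma=C\sqrt N/d$.

*Step 6: Part (1).* Write the local constraints, with or without the global ones, as $F\xi\preceq c$. The state $x$ and the tightening enter only through $c$. We use Hoffman's bound [18] in the following form. If the system is feasible, then
$$\operatorname{dist}\big(\xi,\{\xi':F\xi'\preceq c\}\big)\le\Gamma\,\|[F\xi-c]_+\|,\tag{20}$$
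whenever $\Gamma$ bounds the norms of the inverses of all nonsingular square submatrices of $F$.

To check this form, let $\tilde\xi$ be the projection of $\xi$. Write $\xi-\tilde\xi=F_I^\top y$ with $y\succeq0$ and linearly independent active rows $I$. Then $\|\xi-\tilde\xi\|^2\le\|y\|\,\|[F\xi-c]_+\|$ and $\|y\|\le\Gamma\|\xi-\tilde\xi\|$.

After multiplication by a fixed integer, the entries of $F$ come from a fixed finite set of algebraic integers in one number field. The matrix has $O(N)$ columns and boundedly many nonzero entries per row. By Hadamard's inequality, every conjugate of every minor has modulus at most $e^{CN}$. The product of the conjugates of a nonzero minor is a nonzero integer, so that minor has modulus at least $e^{-CN}$, for a larger $C$.

Cramer's rule now gives (20) with $\Gamma\le e^{CN}$. This implies (19), and Step 4 gives the query bound in (1).

For the distance claim, run the algorithm with a tolerance $\zeta'$. By (20), its output lies within $\Gamma\zeta'$ of a trajectory $\tilde\xi$ that is feasible for $\mathcal P(x)$. If $\xi_\star$ is the optimal trajectory, strong convexity gives
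$$\|\tilde\xi-\xi_\star\|^2\le C\big(J(\tilde\xi)-J_\star\big)\le C(1+V\Gamma)\zeta'.$$
Choosing $\zeta'=\zeta^2e^{-C'N}$ with $C'$ large enough brings the output within $\zeta$ of $\xi_\star$. The number of queries remains $O(N+\log(1/\zeta))$. ∎
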